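# Hardness of ℓ₀ minimization for full spark matrices and random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every $m$ columns of an $m\times n$ matrix $A$ are independent, then $Ax$ determines every $x$ with at most $m/2$ nonzeros. General-purpose recovery algorithms need more than this, and a standard way to weaken their hypotheses is to assume that the signs of $x$ are random. We show that full spark and random signs together are not enough.

Assume the non-uniform exponential time hypothesis. For every $C$ there are constants $k$ and $c>0$ such that no algorithm running in time $O(L^C)$, where $L$ is the input length, recovers $k$-sparse vectors with random signs with probability $1/2$ from all full spark matrices with $m\ge n^c$ rows. Here the data are exact, the support is worst-case, and the magnitudes are worst-case within $1/n$ of 1. With $k\le\sqrt m$ in place of constant $k$, the same holds for uniform multipliers carrying $o(\log n)$ random bits each.

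The proof rests on a gap theorem that needs only the randomized hypothesis: in time $O(L^C)$ one cannot tell whether $Ax=b$ has a solution with $k$ nonzeros or none with fewer than $m$. Under that hypothesis, therefore, ℓ₀ minimization has no polynomial-time approximation within any factor $n^{o(1)}$.

**Key words:** sparsity, spark, convex relaxation, random signs, hardness of approximation, exponential time hypothesis

**AMS Subject Classification:** 90C26, 90C60, 68Q17, 94A12

## 1 Introduction

Let $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$. We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \|x\|_0\qquad\text{subject to}\quad Ax=b,\tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. The matrix $A$ has *full spark* if every $m$ of its columns are linearly independent. In that case any solution with at most $m/2$ nonzeros is the unique sparsest one [11]. We ask whether this uniqueness, with a very large margin and with help from randomness in the signal, makes the solution computable.

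### 1.1 Uniqueness and dual bounds

Borwein and Luke [6] observe that the Fenchel dual of (1) gives only the lower bound zero. They ask whether some relaxation that is solvable in polynomial time can retain real information about (1). Their dynamically rescaled dual descent finds the sparsest solution when $\|x\|_0<\frac12(1+1/\mu)$, where $\mu$ is the mutual coherence of $A$.

Without such a condition, (1) is NP-hard [19]. It is also hard to approximate within $2^{\log^{1-\delta}n}$ unless NP has quasi-polynomial algorithms [2, 3]. Foster, Karloff and Thaler [12] extend this to approximate solutions of $Ax=b$, and reach a polynomial factor under a strengthened projection games conjecture. The homogeneous problem is treated in [5]. Further lower bounds concern running time [13], coherent dictionaries [10] and the restricted condition number [18]. For small sparsity, constant-factor hardness is known for the analogous problem in coding theory [4].

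Our first result, Theorem 4.2, assumes the randomized exponential time hypothesis. It separates a *constant* sparsity $k$ from the *largest possible* optimal value $m\ge n^c$, on full spark matrices. The constants $k$ and $c$ depend on the exponent of the running time to be excluded. Under this hypothesis, the question of Borwein and Luke has a negative answer in the worst case. Every lower bound for (1) that is computable in polynomial time stays bounded on some sequence of problems whose optimal values grow like a power of $n$.

### 1.2 Random signs

Worst-case instances depend on exact cancellation among the terms of $Ax$, which a change of signs destroys. Random signs are accordingly a standard assumption in sparse recovery [7, 20], where they are combined with incoherence or with randomness in the matrix or the support. Chandrasekaran, Meka and Stavropoulos [9] recently showed that a random *support* permits efficient prediction for arbitrary matrices. It is natural to hope that random signs permit recovery from arbitrary matrices, once the solution is unique by a wide margin.

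Our main result, Theorem 4.4, rules this out under the non-uniform exponential time hypothesis. It holds for supports and magnitudes chosen in the worst case, even when the magnitudes are nearly equal. We know of no earlier lower bound of this kind against all polynomial-time algorithms.

The proof has three steps.

1. We write down a linear system whose unknowns are indexed by the $t$-cliques of a graph. A larger clique, of size $r$, gives a sparse solution. Any other solution has a support that is much denser around each vertex outside that clique.
2. We delete unknowns at random. This destroys all small dense supports, while the solution coming from the clique survives with inverse polynomial probability.
3. We place many such systems side by side. With random signs, one of them is likely to keep its original signs, and the algorithm must solve that one.

The linear system is a version of the higher stress spaces of Lee [16]. Gaps obtained from tensor structure appear in [5], and random sparsification is used to exclude small dense subgraphs in [8, 17]. We also use isolation in the manner of Valiant and Vazirani [21]. The last step is a direct product and covering argument of the kind used in [14].

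### 1.3 Notation

We write $[N]=\{1,\dots,N\}$, and $\zeta\circ x$ for the entrywise product. The letter $L$ denotes the binary length of an algorithm's input. A *$j$-clique* is a set of $j$ pairwise adjacent vertices.

Throughout, $r$ is a large fixed integer and

$$t=\big\lceil\sqrt{2r\log_2 r}\,\big\rceil+2,\qquad d=\binom rt .$$

We take $r$ large enough that $r>t+5$. Note that $t/r\to0$ as $r\to\infty$. The number $N$ of vertices is always assumed large in terms of $r$. Constants hidden by $O(\cdot)$ *in exponents* are absolute.

## 2 Stresses on cliques

Let $G$ be an $r$-partite graph on $[N]$, and let $\ell(v)\in[r]$ be the class of the vertex $v$. Put

$$\theta_v=N^{3t}\ell(v)+v,\qquad \kappa_v=\prod_{l\in[r]\setminus\{\ell(v)\}}(\ell(v)-l).$$

The numbers $\theta_v$ are distinct and the $\kappa_v$ are nonzero.

**Definition 2.1 (stress).** A *stress* of $G$ is a real function $\omega$ on the $t$-subsets of $[N]$ that vanishes off the $t$-cliques of $G$ and satisfies

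$$\sum_{v\notin\tau}\omega(\tau\cup\{v\})\,\frac{\theta_v^{\,i}}{\kappa_v}\prod_{u\in\tau}(\theta_v-\theta_u)=0\tag{2}$$

for every $(t-1)$-subset $\tau$ and every $i=0,\dots,r-t-1$.

A *face* of $\omega$ is a subset of a member of $\operatorname{supp}\omega$. Every face is a clique. For a face $\varphi$ let

$$E(\varphi)=\{v\notin\varphi\mid \varphi\cup\{v\}\text{ is a face}\}.$$

**Lemma 2.2 (extensions).** *Every face $\varphi$ of a stress with $|\varphi|\le t-1$ satisfies $|E(\varphi)|\ge r-|\varphi|$. In particular, the support of a nonzero stress covers at least $r$ vertices.*

*Proof.* Let $\tau$ be a face with $t-1$ elements. Up to nonzero column factors, (2) is a Vandermonde system with $r-t$ rows and distinct nodes. A nonzero solution of it has at least $r-t+1$ nonzero entries, so $|E(\tau)|\ge r-t+1$.

For general $\varphi$, choose such a face $\tau\supset\varphi$. Then $E(\varphi)$ contains the disjoint sets $\tau\setminus\varphi$ and $E(\tau)$, whose sizes add up to at least $r-|\varphi|$. The last claim is the case $\varphi=\emptyset$. ∎

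**Lemma 2.3 (the stress of a clique).** *Let $K$ be an $r$-clique of $G$. The stresses supported on subsets of $K$ are the multiples of one stress $\omega_K$, which is nonzero on all $d$ of the $t$-subsets of $K$. The ratio of any two of these $d$ values is within $N^{-2t}$ of 1.*

*Proof.* The clique has one vertex in each class. For $v\in K$ put

$$\mu_v=\frac{\kappa_v\,N^{3t(r-1)}}{\prod_{u\in K\setminus\{v\}}(\theta_v-\theta_u)}=\prod_{u\in K\setminus\{v\}}\Big(1+\frac{v-u}{N^{3t}(\ell(v)-\ell(u))}\Big)^{-1}.$$

Define $\omega_K(\sigma)=\prod_{v\in\sigma}\mu_v$ for $\sigma\subset K$, and $\omega_K(\sigma)=0$ otherwise.

If $\tau\not\subset K$, every term of (2) vanishes. If $\tau\subset K$, the left side of (2) is a multiple of

$$\sum_{v\in K}\frac{f(\theta_v)}{\prod_{u\in K\setminus\{v\}}(\theta_v-\theta_u)},\qquad f(\theta)=\theta^i\prod_{u\in\tau}(\theta-\theta_u).$$

This is a divided difference of order $r-1$ of a polynomial of degree at most $r-2$, so it is zero. Thus $\omega_K$ is a stress.

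A ratio of two of its nonzero values is a product of at most $2tr$ factors $(1+\delta)^{\pm1}$ with $|\delta|\le N^{1-3t}$. For large $N$ this gives the stated estimate.

Finally, let $\omega\ne0$ be a stress supported on subsets of $K$. By Lemma 2.2, $E(\tau)=K\setminus\tau$ for every face $\tau$ of size $t-1$. So the support is closed under exchanging one vertex for another vertex of $K$, and hence contains every $t$-subset of $K$. A nonzero stress on $K$ therefore cannot vanish at any of these subsets, which means that the space of such stresses has dimension one. ∎

Each vertex of $K$ lies in $td/r$ members of $\operatorname{supp}\omega_K$. The next lemma shows that a vertex in no $r$-clique must lie in at least $r$ times as many members, if it is used at all. This is the source of the gap.

**Lemma 2.4 (degree outside the cliques).** *Let $\omega$ be a stress, and let $v$ be a vertex that lies in some member of $\operatorname{supp}\omega$ but in no $r$-clique of $G$. Then $v$ lies in at least $td$ members of $\operatorname{supp}\omega$.*

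*Proof.* We first show that every face $\varphi\ni v$ with $|\varphi|\le t-1$ satisfies

$$|E(\varphi)|\ge r+t-1-2|\varphi|.\tag{3}$$

The proof is by downward induction on $|\varphi|$. For $|\varphi|=t-1$ the claim is Lemma 2.2.

Let $|\varphi|\le t-2$. By Lemma 2.2 the set $\varphi\cup E(\varphi)$ has at least $r$ vertices. It contains $v$, so it is not a clique. Since $\varphi$ is a clique and each vertex of $E(\varphi)$ is adjacent to all of $\varphi$, there are two distinct nonadjacent vertices $u,w\in E(\varphi)$. Faces are cliques and subsets of faces are faces, so

$$E(\varphi\cup\{u\})\subset E(\varphi)\setminus\{u,w\}.$$

Hence $|E(\varphi)|\ge|E(\varphi\cup\{u\})|+2$, and (3) follows from the induction hypothesis.

Now start from $\{v\}$ and add one vertex at a time, always keeping a face, until there are $t$ vertices. Each member of the support that contains $v$ arises in $(t-1)!$ ways. By (3), the number of such members is at least

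$$\frac1{(t-1)!}\prod_{i=1}^{t-1}(r+t-1-2i)=\binom{r-1}{t-1}\prod_{i=1}^{t-1}\Big(1+\frac{t-1-i}{r-i}\Big).$$

We have $1+y\ge2^y$ for $0\le y\le1$. The last product is therefore at least $2^{(t-1)(t-2)/(2r)}$, which is at least $r$ by the choice of $t$. Since $r\binom{r-1}{t-1}=td$, the proof is complete. ∎

## 3 Algorithms: isolation and thinning

From now on $N=m^{td}$, where $m$ is a large power of two.

**Algorithm 3.1 (from a graph to a linear system).** The input is an $r$-partite graph $G$ on $[N]$.

- *(Isolation.)* For each class, independently choose $a$ uniformly from $\{1,\dots,\log_2N+1\}$, and keep each vertex of the class independently with probability $2^{-a}$. Remove all edges at vertices that are not kept. Call the result $G'$.
- *(Thinning.)* Retain each $t$-subset of $[N]$ independently with probability $p=m^{-3t}$. Let $\mathcal F$ be the family of retained subsets that are cliques of $G'$.
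- *(Normalization.)* Choose a $t$-subset $\sigma_0$ uniformly at random.

The output is the triple $(\ell,\mathcal F,\sigma_0)$.

We call any such triple a *block*. It represents a linear system $Mz=e$ in $\binom Nt$ unknowns $z(\sigma)$, consisting of

- the equations (2) for $z$;
- one equation for each $t$-subset $\sigma$, which reads $z(\sigma)=0$ if $\sigma\notin\mathcal F$ and $0=0$ otherwise;
- the equation $z(\sigma_0)=1$.

All blocks have matrices of the same shape and the same right side $e$, the last unit vector. The system can be written down in time $N^{O(t)}$.

A block is *good* if every $m$ columns of $M$ are independent and $Mz=e$ has a solution with exactly $d$ nonzero entries, each within $N^{-2t}$ of 1. Since $m\ge2d$, that solution is unique.

**Proposition 3.2 (the gap).**

(a) *If $G$ has an $r$-clique, the output of Algorithm 3.1 is good with probability at least $N^{-t-4}$.*

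(b) *If $G$ has no $r$-clique, then $Mz=e$ never has a solution with at most $d$ nonzeros. Moreover, with probability at least $1-2N^{-r}$, every $m$ columns of the augmented matrix $[M\ e]$ are independent.*

*Proof.* **Isolation.** Suppose that $G$ has an $r$-clique, and treat the classes in order. Assume that, after the first $l-1$ classes, some $r$-cliques survive and all of them agree on those classes. Let $u\ge1$ be the number of vertices of class $l$ that lie in a surviving clique.

One of the allowed values of $a$ satisfies $\frac14<u2^{-a}\le\frac12$. For that value, exactly one of the $u$ vertices is kept with probability at least $u2^{-a}(1-u2^{-a})\ge\frac18$. Hence $G'$ has exactly one $r$-clique with probability at least

$$\big(8(\log_2N+1)\big)^{-r}\ge 1/N.$$

**Thinning.** Fix a graph $G'$ with at most one $r$-clique. Let $K$ be that clique, or $K=\emptyset$ if there is none. Call a set $U\subset[N]\setminus K$ of size $\nu$ *crowded* if $1\le\nu\le m-r$ and at least $\nu d$ retained subsets lie in $K\cup U$ but not in $K$.

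The set $K\cup U$ has at most $m^t$ subsets of size $t$. So the probability that some set of size $\nu$ is crowded is at most

$$N^\nu\,(m^t)^{\nu d}\,p^{\nu d}=N^{-\nu}.\tag{4}$$

This event is independent of which subsets of $K$ are retained.

Let $\omega$ be a stress of $G'$ supported in $\mathcal F$. Let $U$ be the set of vertices outside $K$ that its support covers, and suppose that $\nu=|U|\ge1$. By Lemma 2.4, each vertex of $U$ lies in at least $td$ members of the support. Each member has $t$ vertices, so at least $\nu d$ members meet $U$. Consequently,

$$\text{either } U \text{ is crowded, or }\ \|\omega\|_0\ge\nu d>(m-r)d\ge m.\tag{5}$$

**Proof of (a).** With probability at least $1/N$, the graph $G'$ has a unique $r$-clique $K$. Given this, the following three events are independent:

- all $t$-subsets of $K$ are retained, which has probability $p^d=N^{-3}$;
- no set is crowded, which has probability at least $1/2$ by (4);
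- $\sigma_0\subset K$, which has probability at least $dN^{-t}\ge2N^{-t}$.

Suppose that all three occur. By Lemma 2.3, $z=\omega_K/\omega_K(\sigma_0)$ is a solution of the required form.

A nonzero vector in $\ker M$ is a stress supported in $\mathcal F$ that vanishes at $\sigma_0$. It is not a multiple of $\omega_K$, so by Lemma 2.3 its support covers a vertex outside $K$. By (5) it has more than $m$ nonzeros. The block is therefore good.

**Proof of (b).** Here $K=\emptyset$. A solution of $Mz=e$ is a nonzero stress, and by Lemma 2.4 it has at least $td>d$ nonzeros.

If $(z,\beta)\ne0$ is in the kernel of $[M\ e]$, then $z$ is a nonzero stress supported in $\mathcal F$. Its support covers at least $r$ vertices, by Lemma 2.2. By (4), with probability at least $1-2N^{-r}$ no set of size at least $r$ is crowded. On that event (5) gives $\|z\|_0>m$. ∎

A random combination of the rows turns these systems into full spark systems.

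**Lemma 3.3 (row compression).** *Let $m\le n$, and let $M$ be a matrix with at most $n+1$ columns, every $m$ of which are independent. Let $R$ have $m$ rows and independent entries, uniform on $[2^{3n}]$. With probability at least $1-2^{-n}$, the matrix $RM$ has full spark.*

*Proof.* Each $m\times m$ minor of $RM$ is a nonzero polynomial of degree $m$ in the entries of $R$. By the Schwartz–Zippel lemma it vanishes with probability at most $m2^{-3n}$. There are at most $2^{n+1}$ such minors. ∎

## 4 Hardness of finding sparse solutions

**Hypothesis 4.1 (exponential time).** There is $\eta>0$ such that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided

- *(randomized form)* by a bounded-error randomized algorithm in time $O(2^{\eta s})$;
- *(non-uniform form)* by Boolean circuits of size $O(2^{\eta s})$.

By the sparsification lemma [15], these are equivalent to the usual statements in terms of the number of variables.

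We pass from formulas to graphs in the standard way. Split the clauses into $r$ groups of at most $\lceil s/r\rceil$ clauses each. The vertices of class $l$ are the assignments to the variables of group $l$ that satisfy that group. Join two vertices in different classes if they are consistent. The formula is satisfiable exactly when this graph has an $r$-clique.

Add isolated vertices until the number of vertices is the least $N=m^{td}\ge r\,8^{\lceil s/r\rceil}$ with $m$ a power of two. For fixed $r$, this $N$ is at most a constant times $8^{s/r}$. Since $t/r\to0$, for any $C\ge1$ and $\eta>0$ we can fix $r$ so large that

$$N^{O(Ct)}=O(2^{\eta s}).\tag{6}$$

In the two theorems below, $r$ is chosen in this way and $c=1/(2t^2d)$.

### 4.1 Worst-case data

**Theorem 4.2 (constant sparsity versus none).** *Assume the randomized form of Hypothesis 4.1. For every $C\ge1$ there are an integer $k$ and $c>0$ with the following property. No bounded-error randomized algorithm running in time $O(L^C)$ can, for all sufficiently large $n$ and all full spark $A\in\mathbb Q^{m\times n}$ with $m\ge n^c$, distinguish between the cases*

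(i) *$Ax=b$ has a solution with at most $k$ nonzeros;*

(ii) *every solution of $Ax=b$ has at least $m$ nonzeros.*

*Nor can such an algorithm find the sparse solution whenever (i) holds.*

*Proof.* Let $k=d$, and suppose that there is an algorithm that distinguishes the two cases. Given a formula, form its graph and run Algorithm 3.1. Put $A=RM$ and $b=Re$, with $R$ as in Lemma 3.3. Then $n=\binom Nt$ and $m=N^{1/(td)}\ge n^c$, and the input length is $N^{O(t)}$.

If the formula is satisfiable, then by Proposition 3.2(a) and Lemma 3.3, with probability at least $\frac12N^{-t-4}$ the matrix $A$ has full spark and (i) holds.

If it is unsatisfiable, then by Proposition 3.2(b) and Lemma 3.3, with probability at least $1-3N^{-r}$ the matrix $[A\ b]$ has full spark. In that event $A$ has full spark and (ii) holds.

Repeat the construction $N^{t+5}$ times independently. On each instance run the algorithm within its time bound, using a majority vote to reduce its error to $N^{-t-6}$. Accept if some instance is declared to satisfy (i).

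A satisfiable formula is accepted with probability tending to 1. An unsatisfiable formula is accepted with probability at most $3N^{t+5-r}+1/N$, which tends to 0. The total time is $N^{O(Ct)}$, so (6) contradicts the hypothesis.

An algorithm that finds the sparse solution also distinguishes the two cases, because its output can be checked. The same argument therefore applies to it. ∎

**Corollary 4.3 (approximation and lower bounds).** *Assume the randomized form of Hypothesis 4.1, and let $\operatorname{opt}(A,b)$ be the value of (1).*

(a) *Let $f$ be any function and let $g(n)=n^{o(1)}$. No randomized polynomial-time algorithm finds a solution of $Ax=b$ with at most $f(\operatorname{opt}(A,b))\,g(n)$ nonzeros for all $b$ and all full spark $A$.*

(b) *Let $\Lambda(A,b)\le\operatorname{opt}(A,b)$ be any lower bound that is computable in polynomial time. There are constants $k$ and $c>0$, and full spark problems with arbitrarily large $n$, for which*

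$$\Lambda(A,b)\le k\qquad\text{and}\qquad\operatorname{opt}(A,b)=m\ge n^c .$$

*Proof.* Choose $C$ to bound the running time, and take $k$ and $c$ from Theorem 4.2.

For (a), in case (i) the output would have fewer than $m$ nonzeros once $n$ is large. This would distinguish (i) from (ii).

For (b), in case (i) we have $\Lambda\le k$. In case (ii) we have $\operatorname{opt}=m$, since $A$ has rank $m$. If the assertion failed, the test $\Lambda\le k$ would distinguish the two cases for all large $n$. ∎

Part (b) applies to every relaxation of (1) whose value is a valid lower bound and can be computed in polynomial time. This includes relaxations with entropic smoothing or with weights that adapt to the data.

### 4.2 Random signs

A *test pair* with parameters $(n,k,c)$ consists of

- a full spark matrix $A\in\mathbb Q^{m\times n}$ with $m\ge n^c$, and
- a vector $\bar x\in\mathbb Q^n$ with at most $k$ nonzero entries, all in $[1-1/n,\,1+1/n]$.

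The signal is $x=\zeta\circ\bar x$, where the *multipliers* $\zeta_j$ are independent and uniform on $\{\pm1,\dots,\pm q\}$. The case $q=1$ is the random sign model. An algorithm receives $A$ and $b=Ax$. Its success probability is taken over $\zeta$ and its own random choices.

**Theorem 4.4 (random signs do not suffice).** *Assume the non-uniform form of Hypothesis 4.1. For every $C\ge1$ there are an integer $d$ and constants $c,\gamma>0$ with the following property. Let $q=q(n)$ be an integer with $1\le q\le n^\gamma$, let $\varepsilon=\varepsilon(n)\in[1/n,1/2]$, and put*

$$k=d\,\big\lceil(2q)^d\ln(2/\varepsilon)\big\rceil .$$

*Then $k\le n^{c/2}\le\sqrt m$ for large $n$. No randomized algorithm running in time $O(L^C)$ recovers $x$ with probability at least $\varepsilon$ for every test pair with parameters $(n,k,c)$ and all sufficiently large $n$.*

For random signs and a constant success probability, the sparsity $k$ is a constant.

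*Proof.* Take $\gamma=c/(4d)$. Then $(2q)^d\le2^dn^{c/4}$, which gives the bound on $k$.

Suppose that such an algorithm exists. Put

$$n=N^{2t},\qquad B=\big\lceil(2q)^d\ln(2/\varepsilon)\big\rceil ,$$

so that $m=n^c$ and $k=dB$. For a good block $\mathcal B$, write $M_{\mathcal B}$ for its matrix and $z_{\mathcal B}$ for its solution with $d$ nonzeros. We will construct a circuit of size $N^{O(Ct)}$ that computes $z_{\mathcal B}$ for *every* good block.

**Many blocks side by side.** Let $\mathcal G$ be any nonempty set of good blocks. Draw $\mathcal B_1,\dots,\mathcal B_B$ independently and uniformly from $\mathcal G$. Form

$$\widehat M=\operatorname{diag}(M_{\mathcal B_1},\dots,M_{\mathcal B_B},I),\qquad \bar x=(z_{\mathcal B_1},\dots,z_{\mathcal B_B},0),$$

where the identity matrix brings the number of columns up to $n$. Every $m$ columns of $\widehat M$ are independent, because this holds within each diagonal block.

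Let $A=R\widehat M$, with $R$ as in Lemma 3.3. With probability at least $3/4$, the pair $(A,\bar x)$ is a test pair. Now draw the $d$ multipliers on the support of each block, independently of everything else, and run the algorithm. It succeeds with probability at least $3\varepsilon/4$.

**One block keeps its signs.** Call a position $j\in[B]$ *unchanged* if all $d$ of its multipliers equal 1. These events are independent of each other, of the blocks and of $R$, and each has probability $(2q)^{-d}$. The probability that no position is unchanged is at most

$$\exp\big(-B(2q)^{-d}\big)\le\varepsilon/2 .$$

So with probability at least $\varepsilon/4$ the algorithm succeeds and some position is unchanged. It follows that for some $j$,

$$\mathbb P(\text{success}\mid j\text{ is unchanged})\ge\frac{\varepsilon}{4B}.\tag{7}$$

When $j$ is unchanged, the part of $\widehat Mx$ belonging to position $j$ is $M_{\mathcal B_j}z_{\mathcal B_j}=e$. The data $b$ can then be formed *without knowing* $z_{\mathcal B_j}$.

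Under the conditioning in (7), the block $\mathcal B_j$ is still uniform on $\mathcal G$. It is independent of the other blocks, their multipliers, the matrix $R$ and the random choices of the algorithm. By averaging, we can fix all of these so that the algorithm succeeds for at least a fraction $\varepsilon/(4B)$ of the blocks $\mathcal B_j\in\mathcal G$.

Build the fixed objects into a circuit, together with the solutions of the other blocks. On input $\mathcal B$, the circuit puts $M_{\mathcal B}$ in position $j$, forms $A$ and $b$, and runs the algorithm within its time bound. It returns the part of the output that belongs to position $j$. This circuit has size $N^{O(Ct)}$, and it returns $z_{\mathcal B}$ for at least a fraction $\varepsilon/(4B)$ of $\mathcal G$.

**Covering all good blocks.** Begin with $\mathcal G$ equal to the set of all good blocks. Construct a circuit as above, remove from $\mathcal G$ the blocks that it solves, and repeat. There are fewer than $\exp(N^{t+1})$ blocks in all, so $\mathcal G$ is empty after at most

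$$\big\lceil 4BN^{t+1}/\varepsilon\big\rceil=N^{O(t)}$$

rounds. Run all of these circuits in parallel, and test each output $z$ for $Mz=e$ and $\|z\|_0\le d$. The resulting circuit has size $N^{O(Ct)}$ and finds a solution that passes the test for every good block.

**Deciding satisfiability.** Given a formula, form its graph and run Algorithm 3.1 independently $N^{t+5}$ times. Apply the circuit to each block, and accept if some output passes the test.

By Proposition 3.2(b), an unsatisfiable formula is never accepted. By Proposition 3.2(a), a satisfiable formula is rejected with probability at most $\exp(-N)$. (The only random choices that are not dyadic are those of $a$ and $\sigma_0$. They can be simulated with fair bits at the cost of a constant factor in the exponent.)

There are only $2^{O(s\log s)}$ formulas with $s$ clauses, while $N$ is exponential in $s$. As in [1], one fixed choice of the random bits therefore works for all of them. We obtain circuits of size $N^{O(Ct)}$ for satisfiability, and (6) contradicts the hypothesis. ∎

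**Corollary 4.5 (no margin of uniqueness of order $n^{o(1)}$ suffices).** *Assume the non-uniform form of Hypothesis 4.1. Let $f$ be any function and let $g(n)=n^{o(1)}$. No randomized polynomial-time algorithm recovers, with probability $1/2$ and for all large $n$, every $k$-sparse vector with independent random signs from every full spark matrix with $m\ge f(k)\,g(n)$ rows.*

*Proof.* Apply Theorem 4.4 with $q=1$ and $\varepsilon=1/2$. The sparsity is then bounded by a constant, so $n^c\ge f(k)g(n)$ for large $n$. ∎

**Remark 4.6 (several measurement vectors).** Suppose that the algorithm receives $J$ vectors $A(\zeta^{(i)}\circ\bar x)$, with independent random signs. Call a position unchanged if its signs equal 1 in all $J$ of them. This has probability $2^{-dJ}$, and the proof of Theorem 4.4 goes through with $2^J$ in place of $2q$. Thus $o(\log n)$ such vectors do not suffice either.

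## 5 Comments and Conclusion

The coherence condition in [6] gives both uniqueness of the sparsest solution and an algorithm for finding it. Under the exponential time hypothesis these two properties can be very far apart. A solution with a constant number of nonzeros can be unique among all vectors with up to $n^c/2$ nonzeros and still be out of reach for any prescribed polynomial running time. Under the non-uniform hypothesis this remains so when its signs are chosen at random.

The results have several limits.

- The exponent $c$ tends to zero as $C$ grows. We exclude every approximation factor $n^{o(1)}$, but not a fixed power of $n$ for all polynomial-time algorithms at once.
- The data are exact, and we prove no lower bound on the sparse singular values of the hard matrices.
- The magnitudes in Theorem 4.4 are within $1/n$ of 1 but are not exactly 1. The case of signals in $\{0,\pm1\}^n$ is not covered.
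- The non-uniform hypothesis is needed in our proof of Theorem 4.4, because the reduction must be supplied with solved blocks.
- The argument requires each multiplier to take a prescribed value with probability at least $n^{-\gamma}/2$. It says nothing about coefficients with a density, or about random supports.

The most immediate open question is whether Theorem 4.2 holds with a single exponent $c$ that does not depend on $C$.
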